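# A Short Proof of a Corrected Convergence Theorem for the Accelerated Parallel Shrinking Projection Regularized Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Arfat recently stated a strong convergence theorem for a parallel shrinking projection algorithm that solves split monotone variational inclusion problems with multiple output sets. We show that the theorem is false as stated, even on the real line, and give a short proof of a corrected version. The main correction is that the relaxation parameters must satisfy $\sum\zeta_n^2=\infty$ rather than $\sum\zeta_n=\infty$, and this condition is sharp. We also assume inverse strongly monotone forward operators, fixed-point closed demicontractive operators, compatible step sizes, summable regularization parameters and a sufficiently large tolerance in the half-spaces. The proof rests on one descent inequality and does not use weak convergence.

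**Keywords:** Shrinking projection algorithm, Split monotone variational inclusion problem, Tikhonov regularization, Strong convergence, Counterexample.

**2010 Mathematics Subject Classification:** 47H05, 47H10, 47J25.

## 1. Introduction

Many inverse problems impose constraints both on an unknown vector and on its linear images, and fixed point iterations allow these constraints to be treated separately. The basic model is the split feasibility problem of Censor and Elfving [8]. It was extended to variational inequalities by Censor, Gibali and Reich [9], to monotone inclusions by Moudafi [13], and to monotone inclusions with multiple output sets by Uzor, Alakoya and Mewomo [16].

Let $\mathbb H=\mathbb H_0,\mathbb H_1,\dots,\mathbb H_M$ be real Hilbert spaces, and let $L_j:\mathbb H\to\mathbb H_j$ be bounded linear operators with $L_0=Id$. Given $A_j:\mathbb H_j\to2^{\mathbb H_j}$, $B_j:\mathbb H_j\to\mathbb H_j$ and $T_i:\mathbb H\to\mathbb H$, we seek a point of

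$$\Gamma:=\bigcap_{j=0}^M L_j^{-1}\big((A_j+B_j)^{-1}(0)\big)\cap\bigcap_{i=1}^K\operatorname{Fix}(T_i),\qquad K,M\ge1.$$

For this problem, Arfat [3] combined the shrinking projection method of Takahashi, Takeuchi and Kubota [15] with inertia [14], a parallel farthest-point rule (see [1, 2]) and Tikhonov regularization. A predecessor for split null point problems appears in [4]. Theorem 3.1 of [3] asserts strong convergence to a point of $\Gamma$ under conditions that include $\zeta_n\to0$ and $\sum\zeta_n=\infty$.

**That theorem cannot be proved at its stated strength, because it is false.** In Example 4.1 all its hypotheses hold, yet the iterates remain at a point outside $\Gamma$. The decisive gap in [3] is the passage from (30) to (31), repeated from (37) to (38). There a residual is inferred to vanish because its product with $\zeta_n$ does, although $\zeta_n\to0$.

We prove convergence when $\sum\zeta_n^2=\infty$, under the assumptions on the operators, step sizes, regularization and tolerance listed in Section 3. This still allows $\zeta_n\to0$. For every square summable sequence $(\zeta_n)$ we give data for which the conclusion fails.

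The argument builds on the following earlier ideas.

- Kimura and Takahashi [12] prove strong convergence of shrinking projections before identifying the limit, so that the identification needs only a subsequence.
- Bauschke, Chen and Wang [5], whose proof is the closest to ours, use a Cauchy sequence argument and replace demiclosedness by fixed-point closedness. Their criterion requires that vanishing steps force the limit to be a solution, which is the very difficulty when $\zeta_n\to0$.
- Square summability of the steps appears in Bauschke and Combettes [6] and, for shrinking projections, in Chancelier [10, Theorem 22].

Our addition is to play this square summability against $\sum\zeta_n^2=\infty$, in one inequality that controls all the inclusions at once. The regularization is treated as a summable error. This removes the contraction estimate, the firm nonexpansiveness computation and the weak cluster point analysis of [3], together with two of its seven conditions.

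Section 2 proves the one lemma we need. Section 3 contains the corrected theorem and its proof, and Section 4 contains the counterexamples.

## 2. Preliminaries

We use the following standard facts [7]. If $A$ is maximal monotone, then its graph is closed, and the resolvent $J_r^A=(Id+rA)^{-1}$ is single-valued and everywhere defined for $r>0$. The projection $P_C$ onto a nonempty closed convex set is nonexpansive, and

$$\|v-P_Cx\|^2\le\|v-x\|^2-\|P_Cx-x\|^2\qquad(v\in C).\tag{1}$$

For all vectors $x,y$ and real $t$,

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2}$$

An operator $B$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$. Such an operator is Lipschitz continuous. For $B=0$ we allow $\beta=\infty$, with $1/\beta=0$.

An operator $T:\mathbb H\to\mathbb H$ is called:

1. *$\Xi$-demicontractive*, where $\Xi\in[0,1)$, if $\operatorname{Fix}(T)\neq\emptyset$ and $\|Tx-v\|^2\le\|x-v\|^2+\Xi\|x-Tx\|^2$ for all $x\in\mathbb H$ and $v\in\operatorname{Fix}(T)$;
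2. *fixed-point closed* [5] if $v_n\to v$ and $v_n-Tv_n\to0$ imply $Tv=v$.

The second property holds if $T$ is continuous or if $Id-T$ is demiclosed at $0$. The inequalities in the first property are affine in $v$, and they characterize $\operatorname{Fix}(T)$ (take $x=v$). Hence the fixed point set of a demicontractive operator is closed and convex.

The next lemma is known; part (i) expresses the averagedness of the forward-backward operator (see [11]). We prove it for completeness.

**Lemma 2.1.** *Let $A$ be maximal monotone and $B$ be $\beta$-inverse strongly monotone. For real $r$ with $0<r\le2\beta$, put $S_r=J_r^A(Id-rB)$, so that $\operatorname{Fix}(S_r)=(A+B)^{-1}(0)$.*

*(i) If $e=(x-S_rx)-(y-S_ry)$, then $\langle e,x-y\rangle\ge\big(1-\frac r{4\beta}\big)\|e\|^2$. In particular, $S_r$ is nonexpansive.*

*(ii) If $v_n\to v$, $v_n-S_{r_n}v_n\to0$ and $\inf r_n>0$, then $0\in Av+Bv$.*

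*Proof.* By the definition of the resolvent,

$$r^{-1}(x-S_rx)-Bx\in A(S_rx).$$

This gives (ii), since $B$ is continuous and the graph of $A$ is closed. With $b=Bx-By$, it also gives $\langle e-rb,\,x-y-e\rangle\ge0$ by monotonicity. Therefore

$$\langle e,x-y\rangle\ge\|e\|^2+r\beta\|b\|^2-r\|b\|\|e\|\ge\Big(1-\frac r{4\beta}\Big)\|e\|^2,$$

where the terms containing $b$ are absent if $B=0$. Since $1-\frac r{4\beta}\ge\frac12$, we get $\|S_rx-S_ry\|^2=\|x-y-e\|^2\le\|x-y\|^2$. $\square$

## 3. Convergence Analysis

Throughout this section we assume that $\Gamma\ne\emptyset$ and that

**(H0)** each $A_j$ is maximal monotone, each $B_j$ is $\beta_j$-inverse strongly monotone, and each $T_i$ is $\Xi$-demicontractive and fixed-point closed.

By Section 2, $\Gamma$ is closed and convex. Write $S_{n,j}=J^{A_j}_{r_{n,j}}(Id-r_{n,j}B_j)$. In [3], our $A_0,B_0,r_{n,0}$ are denoted by $A_1,\mathcal B_1,r_n$, and our $A_j,B_j$ with $j\geq1$ by $A_{2,j},\mathcal B_{2,j}$.

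**Algorithm 1** ([3]).

**Initialization:** Choose $x_0,x_1\in\mathbb H$ and a tolerance constant $G\in\mathbb R$. Set $C_1=\mathbb H$.

**Recursive Steps:** For $n\ge1$, $1\le i\le K$ and $1\le j\le M$, compute

$$\begin{aligned}
p_n&=x_n+\Psi_n(x_n-x_{n-1}),\\
q_n^i&=(1-\theta_n)p_n+\theta_nT_ip_n,\\
q_n&=\text{one of the }q_n^i\text{ farthest from }x_n,\\
w_n^j&=q_n-\delta_nL_j^*(Id-S_{n,j})L_jq_n,\\
z_n^j&=(1-\zeta_n)q_n+\zeta_nS_{n,0}(w_n^j-\delta_n\gamma_nq_n),\\
z_n&=\text{one of the }z_n^j\text{ farthest from }x_n,\\
C_{n+1}&=\{v\in C_n:\|z_n-v\|^2\le\|p_n-v\|^2+2\delta_n\gamma_nG\},\\
x_{n+1}&=P_{C_{n+1}}x_1.
\end{aligned}$$

The sets $C_n$ are closed and convex, so the algorithm is well defined as long as they are nonempty. We omit the stopping test of [3] and study the infinite sequence.

**Theorem 3.1.** *Assume that $\Gamma\neq\emptyset$, that (H0) holds, and that there are constants $a\in(0,1)$ and $d>0$ such that, for all $n$:*

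- **(H1)** *$0\le\Psi_n\le1$ and $a\le\theta_n\le1-\Xi$;*
- **(H2)** *$a\le r_{n,j}\le2\beta_j$ for $0\le j\le M$;*
- **(H3)** *$a\le\delta_n\le d$ and $\delta_n\|L_j\|^2\le2-\frac{r_{n,j}}{2\beta_j}-a$ for $1\le j\le M$;*
- **(H4)** *$0\le\gamma_n\le1$ and $\sum\gamma_n<\infty$;*
- **(H5)** *$0<\zeta_n\le1-a$ and $\sum\zeta_n^2=\infty$.*

*Put $x^\dagger=P_\Gamma x_1$, $D=\max\{\|x_0-x^\dagger\|,\|x_1-x^\dagger\|\}$ and $R=\|x^\dagger\|+3D$.*

*(i) If $G\ge(1+d/2)R^2$, or if $\gamma_n\equiv0$, then Algorithm 1 is well defined and $(x_n)$ converges strongly to $x^\dagger$.*

*(ii) For any real $G$ such that the algorithm is well defined and $\bigcap_nC_n\ne\emptyset$, the sequence $(x_n)$ converges strongly to a point of $\Gamma$. This point is $x^\dagger$ if $x^\dagger\in\bigcap_nC_n$.*

*Proof.* For $1\le j\le M$, define two residuals and the unregularized version of $z_n^j$:

$$e_n^j=(Id-S_{n,j})L_jq_n,\qquad f_n^j=S_{n,0}w_n^j-q_n,\qquad y_n^j=q_n+\zeta_nf_n^j.$$

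Since $S_{n,0}$ is nonexpansive,

$$\|z_n^j-y_n^j\|\le\delta_n\gamma_n\|q_n\|.\tag{3}$$

**Step 1. The descent inequality, and the reduction of (i) to (ii).**

By (2), demicontractivity and (H1),

$$\|q_n^i-x^\dagger\|^2\le\|p_n-x^\dagger\|^2-\theta_n(1-\Xi-\theta_n)\|p_n-T_ip_n\|^2\le\|p_n-x^\dagger\|^2.\tag{4}$$

Since $S_{n,j}$ fixes $L_jx^\dagger$, Lemma 2.1(i) and (H3) give

$$\begin{aligned}\|w_n^j-x^\dagger\|^2&=\|q_n-x^\dagger\|^2-2\delta_n\langle e_n^j,L_jq_n-L_jx^\dagger\rangle+\delta_n^2\|L_j^*e_n^j\|^2\\&\le\|q_n-x^\dagger\|^2-a^2\|e_n^j\|^2.\end{aligned}$$

Apply (2) to $y_n^j-x^\dagger=(1-\zeta_n)(q_n-x^\dagger)+\zeta_n(S_{n,0}w_n^j-x^\dagger)$. As $\|S_{n,0}w_n^j-x^\dagger\|\le\|w_n^j-x^\dagger\|$ and $1-\zeta_n\ge a^2$, we obtain

$$\|y_n^j-x^\dagger\|^2\le\|p_n-x^\dagger\|^2-a^2\zeta_n\big(\|e_n^j\|^2+\|f_n^j\|^2\big).\tag{5}$$

In case (i), suppose that $x^\dagger\in C_n$, as is true for $n=1$. Nonexpansiveness of the projections gives $\|x_k-x^\dagger\|\le D$ for $k\le n$. Hence $\|p_n-x^\dagger\|\le3D\le R$, and $\|q_n\|\le R$ by (4). By (3) and (5),

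$$\|z_n-x^\dagger\|^2\le\big(\|p_n-x^\dagger\|+\delta_n\gamma_nR\big)^2\le\|p_n-x^\dagger\|^2+\delta_n\gamma_n(2+d)R^2.$$

Thus $x^\dagger\in C_{n+1}$. By induction, the algorithm is well defined and $x^\dagger\in\bigcap_nC_n$. It remains to prove (ii).

**Step 2. The iterates converge, and the steps are square summable.**

For each $v\in\bigcap_nC_n$ we have $\|x_n-x_1\|\le\|v-x_1\|$. For $m\ge n$ we have $x_m\in C_n$, so (1) gives

$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2.\tag{6}$$

Thus $(\|x_n-x_1\|)$ is bounded and nondecreasing, and $(x_n)$ is a Cauchy sequence. Let $\bar x$ be its limit. Summing (6) with $m=n+1$ shows that $(\|x_{n+1}-x_n\|)\in\ell^2$, and hence $(\|p_n-x_n\|)\in\ell^2$.

By the choice of $z_n$, and because $x_{n+1}\in C_{n+1}$,

$$\|z_n^j-x_n\|\le\|z_n-x_n\|\le\|p_n-x_{n+1}\|+\sqrt{2d|G|\gamma_n}+\|x_{n+1}-x_n\|.$$

The right side is square summable. Since $(q_n)$ is bounded by (4), the estimate (3) now yields

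$$(\|y_n^j-p_n\|)_n\in\ell^2\qquad(1\le j\le M).\tag{7}$$

In particular, $p_n\to\bar x$ and $y_n^j\to\bar x$.

**Step 3. Identification of the limit.**

Put $\rho_n=\sum_{j=1}^M\big(\|e_n^j\|^2+\|f_n^j\|^2\big)$. By (5),

$$a^2\zeta_n\rho_n\le\sum_{j=1}^M\big(\|p_n-x^\dagger\|^2-\|y_n^j-x^\dagger\|^2\big)\le2\|p_n-x^\dagger\|\sum_{j=1}^M\|y_n^j-p_n\|.$$

So $(\zeta_n\rho_n)\in\ell^2$ by (7), whereas $(\zeta_n)\notin\ell^2$. Therefore $\rho_n\to0$ along a subsequence.

Along this subsequence, the points

$$q_n=y_n^j-\zeta_nf_n^j,\qquad w_n^j=q_n-\delta_nL_j^*e_n^j,\qquad S_{n,0}w_n^j=q_n+f_n^j$$

all tend to $\bar x$. Apply Lemma 2.1(ii) to $v_n=w_n^1$ for $j=0$, and to $v_n=L_jq_n$ for $j\ge1$. This gives $0\in(A_j+B_j)L_j\bar x$ for $0\le j\le M$. Along the same subsequence, the choice of $q_n$ gives

$$a\|T_ip_n-p_n\|\le\|q_n^i-p_n\|\le\|q_n-x_n\|+\|x_n-p_n\|\to0,$$

so $T_i\bar x=\bar x$ for every $i$. Hence $\bar x\in\Gamma$.

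Finally, if $x^\dagger\in\bigcap_nC_n$, then $\|\bar x-x_1\|\le\|x^\dagger-x_1\|$ by Step 2, and so $\bar x=x^\dagger$. $\square$

For split null point problems, the theorem allows the usual range of step sizes.

**Corollary 3.2.** *Let the $A_j$ be maximal monotone, let all $B_j=0$, let the $T_i$ be nonexpansive, and let $\Gamma\ne\emptyset$. Assume (H1) with $\Xi=0$, (H4), (H5), $\inf_{n,j}r_{n,j}>0$, and $0<c\le\delta_n\le d$ with $d\max_{j\ge1}\|L_j\|^2<2$. If $G\ge(1+d/2)R^2$, then $x_n\to P_\Gamma x_1$.*

*Proof.* Apply Theorem 3.1(i) with $\beta_j=\infty$ and sufficiently small $a$. $\square$

**Remark 3.3.** Two details of the algorithm in [3] require interpretation.

(a) The term $-\delta_n\gamma_nq_n$ stands outside the resolvent in the displayed algorithm of [3], and inside it in the estimate (12) there. Our proof uses only (3), which holds for either placement.

(b) In [3], $G$ is introduced during the proof as $\sup_n\langle u-\delta_nL_j^*e_n^j,q_n\rangle$ with $u\in\Gamma$, so it depends on future iterates. Its purpose is to keep $u$ in every $C_n$. Part (ii) of Theorem 3.1 covers every constant that achieves this, and part (i) supplies one that does not depend on the iterates.

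## 4. Limitations of the Algorithm

Theorem 3.1 of [3] asserts convergence to a point of $\Gamma$ for nonincreasing sequences $(\theta_n),(\zeta_n),(\gamma_n)$ in $(0,1)$, under the following conditions:

- (C1) $\sum\Psi_n\|x_n-x_{n-1}\|<\infty$;
- (C2) $\liminf\theta_n>0$ and $\sup\theta_n<1$;
- (C3) $\zeta_n\to0$ and $\sum\zeta_n=\infty$;
- (C4) $\liminf_n r_{n,j}>0$ for $1\le j\le M$;
- (C5) $\gamma_n\in[0,1)$ and $\sum\gamma_n<\infty$;
- (C6) $0<c\le\delta_n\le d<2/\max_{j\ge1}\|L_j\|^2$;
- (C7) $\delta_n\gamma_n/\zeta_n\to0$.

We state (C6) as it is used in the proof in [3]. The printed denominator carries an additional square, which makes no difference below. In all our examples, $K=M=1$, $\mathbb H_1=\mathbb H$ and $L_1=Id$. Unless otherwise specified,

$$A_j=B_j=0,\qquad T_1=Id,\qquad\Psi_n=0,\qquad\theta_n=\tfrac12,\qquad r_{n,j}=\delta_n=1.$$

**Example 4.1 (The original statement is false).** Let $(\zeta_n)\subset(0,1)$ be square summable, and put $\gamma_n=\zeta_n^2$. Take $\mathbb H=\mathbb R$, and let $A_0$ be the normal cone operator of $\{2\}$. Then $S_{n,0}\equiv2$ and $\Gamma=\{2\}$. Let $x_0=x_1=1$ and $G\ge\frac12$.

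If $x_n=1$, then $p_n=q_n=1$ and $z_n=1+\zeta_n$. Therefore

$$|z_n-1|^2=\zeta_n^2\le|p_n-1|^2+2\delta_n\gamma_nG.$$

So $1\in C_{n+1}$ and $x_{n+1}=1$. Thus $x_n=1\notin\Gamma$ for every $n$.

For $\zeta_n=1/(n+1)$, all the hypotheses of [3] hold, including (C1)–(C7). Its stopping test requires $z_n=x_n$ and is never met. The formula in Remark 3.3(b) gives $G=2$, or $G=1$ if $u$ is read as the point being tested for membership in $C_{n+1}$. Moving the regularization term outside the resolvent gives $1<z_n<1+\zeta_n$, with the same outcome. Hence Theorem 3.1 of [3] fails under each of these readings. So does its Corollary 3.2, since $\Gamma=A_0^{-1}(0)$.

The next example shows that the failure persists for $\gamma_n\equiv0$, when $G$ plays no role.

**Example 4.2 (Failure without regularization).** Let $(\zeta_n)\subset(0,1)$ be square summable. Choose $\lambda\in(0,1]$ so that $s_n=\lambda\zeta_n$ satisfies $400\sum s_n^2\le\frac14$. Let $\mathbb H$ have an orthonormal basis $b_0,b_1,\dots$, and take

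$$\gamma_n=0,\qquad x_0=x_1=0,\qquad B_0v=\lambda(\langle v,b_0\rangle-4)b_0.$$

The operator $B_0$ is $1$-inverse strongly monotone. We first run the algorithm with the prescribed points $q_n=x_n+s_n(b_0+b_n)$, and then construct an operator $T_1$ that produces them.

Put $\alpha_n=5-\langle q_n,b_0\rangle$. Then $z_n=x_n+s_n(\alpha_nb_0+b_n)$, and the $n$-th constraint reads

$$\langle v-x_n,\alpha_nb_0+b_n\rangle\ge\tfrac12s_n(\alpha_n^2+1).\tag{8}$$

For $k\ge1$, the $k$-th coordinate of $v$ occurs only in the $k$-th constraint, with a positive coefficient. Since $x_n$ has least norm in $C_n$, it follows that $\langle x_n,b_k\rangle\ge0$ for $k\ge1$, with equality for $k\ge n$.

We claim that $x_n$ is defined and $\|x_n\|^2\le400\sum_{k<n}s_k^2$. If this holds for $n$, then $|\langle q_n,b_0\rangle|\le1$, so $4\le\alpha_n\le6$. By (8), $x_n+20s_nb_n\in C_{n+1}$. Hence $\|x_{n+1}\|^2\le\|x_n\|^2+400s_n^2$, and the claim follows by induction. By (6), $(x_n)$ converges to some $\bar x\in\bigcap_nC_n$ with $\|\bar x\|\le\frac12$.

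Consider the closed convex set

$$F=\{v:\langle v-x_n,b_0+b_n\rangle\ge2s_n\text{ for all }n\ge1\}.$$

It contains $4b_0$ and none of the $x_n$. It also contains $\bar x$: divide (8) at $v=\bar x$ by $\alpha_n\ge4$, and use $\langle\bar x-x_n,b_n\rangle\ge0$.

The points $x_n$, $n\ge1$, are distinct because $x_n\notin C_{n+1}$. We may therefore define

$$T_1x_n=x_n+2s_n(b_0+b_n)\quad(n\ge1),\qquad T_1v=P_Fv\quad\text{for all other }v.$$

This operator produces the prescribed $q_n$, and $\operatorname{Fix}(T_1)=F$. It is $0$-demicontractive, since the $n$-th inequality defining $F$ is equivalent to $\|T_1x_n-v\|\le\|x_n-v\|$.

To see that $T_1$ is fixed-point closed, let $v_k\to v$ and $v_k-T_1v_k\to0$. If infinitely many $v_k$ lie outside $\{x_n\}$, their distances to $F$ tend to zero, so $v\in F$. Otherwise $v_k=x_{n_k}$ eventually, with $s_{n_k}\to0$. Then $n_k\to\infty$ and $v=\bar x\in F$.

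Thus (H0)–(H4) hold and $4b_0\in\Gamma$. However, $\bar x\notin\Gamma$, because $\langle\bar x,b_0\rangle\ne4$.

Together with Theorem 3.1, either example gives the following.

**Corollary 4.3.** *Let $(\zeta_n)\subset(0,1)$ satisfy $\sup\zeta_n<1$. Algorithm 1 converges to a point of $\Gamma$ for all data satisfying $\Gamma\ne\emptyset$, (H0)–(H4) and $G\ge(1+d/2)R^2$ if and only if $\sum\zeta_n^2=\infty$.*

Conditions (H0)–(H3) contain requirements that are absent from the statement in [3]. The last example shows why they are imposed.

**Example 4.4 (The remaining assumptions).** Let $(\zeta_n)\subset(0,1)$ be arbitrary and $\gamma_n=0$. Take $\mathbb H=\mathbb R$ and $x_0=x_1=2$, except in (a). In each case $\Gamma=\{0\}$.

(a) *Inverse strong monotonicity.* In $\mathbb R^2$, let $B_0$ be the rotation by $\pi/2$, which is monotone, and let $x_0=x_1\ne0$. Then $\|z_1\|^2=(1+\zeta_1^2)\|x_1\|^2$.

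(b) *The bound $\theta_n\le1-\Xi$.* The operator $T_1=-3Id$ is $\frac12$-demicontractive. With $\theta_n=\frac34$ we get $z_1=-2x_1$.

(c) *Condition (H3) in place of (C6).* Let $B_0=B_1=Id$ and $r_{n,j}=\delta_n=\frac74$. Then (H2) and (C6) hold, but $S_{n,j}=-\frac34Id$, $w_1^1=-\frac{33}{16}x_1$ and $z_1=\big(1+\frac{35}{64}\zeta_1\big)x_1$.

In these three cases $\|z_1\|>\|x_1\|$. So the closed set $C_2$, which contains all later iterates, excludes the solution.

(d) *Fixed-point closedness.* Let $T_1v=(v+1)/2$ for $v>1$ and $T_1v=0$ otherwise. This operator is $0$-demicontractive, and $x_n=1+(7/8)^{n-1}\to1\notin\Gamma$.

(e) *The lower bound on $r_{n,0}$.* Let $A_0=Id$ and $r_{n,0}=2^{-n}$. Then $x_{n+1}=\big(1-\frac{\zeta_n}{2(2^n+1)}\big)x_n$, so $(x_n)$ has a positive limit.

## 5. Conclusions

The convergence theorem of [3] does not hold as stated. Under (H0)–(H4), with a sufficiently large tolerance and $\sup\zeta_n<1$, the exact condition that guarantees convergence to a solution is $\sum\zeta_n^2=\infty$. Conditions (C1) and (C7), the requirement $\zeta_n\to0$ and the monotonicity of the parameter sequences are then unnecessary. The nested projections make the iterates converge with square summable steps, and the single inequality (5) makes the residuals vanish along a subsequence, which identifies the limit.
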